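\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tgt}{\theta_{\mathrm{gt}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{The Exact Price of a Single Weight\\ in Multi-Domain Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a model is trained on several data domains, one can choose how often each domain is sampled and how heavily its loss counts. Most data mixing methods tune only the first of these two weights. We determine exactly what this costs in linear regression with domain-dependent inputs and noise. If the noise variances differ by a factor of $\kappa$, the best mixture with an unweighted loss has at most
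\[
\rho(\kappa)=\max_{0\le t\le 1}\left(\int_0^\infty\frac{d\tau}{(1-t)e^{\tau}+te^{\kappa\tau}/\kappa}\right)^{-1}\sim\frac{\kappa}{\ln\kappa}
\]
times the asymptotic risk of the best pair of weights. The constant is sharp for every number of domains, noise profile, and test mixture. It is also the exact computational threshold for data mixing. Choosing both weights is a convex problem, and an exponential tilt of its solution approximates the best single weight within $\rho(\kappa)+\varepsilon$. We prove that achieving $\rho(\kappa)-\varepsilon$ is NP-hard, even for diagonal covariances. Finally, once the noise may vary inside a domain, choosing loss weights becomes hard too: unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time rule has a better worst-case approximation factor than leaving the loss unweighted.
\end{abstract}

\section{Introduction}

Large training corpora are assembled from domains that cover different parts of the input space and carry different amounts of noise. Data mixing methods usually respond by searching for one number per domain, its share of the training data \citep{xie,fan}. \citet{salmani} argued that this is one number too few. They distinguished two controls:
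\begin{enumerate}
\item \textbf{Sampling weights}, which divide the training budget among the domains.
\item \textbf{Loss weights}, which multiply the loss of an example after it has been drawn.
\end{enumerate}
In their experiments, folding the two into one by multiplication made performance worse. This leaves open whether some other single weight would have done as well. Showing that two weights are needed requires a comparison with the \emph{best} single weight, which minimizes a nonconvex function and has no closed form.

We carry out this comparison in their linear model, with arbitrary input covariances. Let $\kappa$ be the ratio of the largest noise variance to the smallest. Our results are as follows (see also Table~\ref{tab:summary}).
\begin{itemize}
\item The worst-case price of a single weight is exactly $\rho(\kappa)\sim\kappa/\ln\kappa$ (Theorem~\ref{thm:price}). On the extremal instances all mixtures have almost the same risk. A sweep over mixtures would find nothing to gain, although loss weights reduce the data requirement by a factor of $\rho(\kappa)$.
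\item The upper bound comes from an identity that converts two weights into a one-parameter family of mixtures. It gives a polynomial-time algorithm with a finite-sample guarantee (Theorem~\ref{thm:alg}). The same sharp constant holds for fixed-design ridge regression, uniformly over budgets and dimensions (Theorem~\ref{thm:ridge}).
\item This algorithm is optimal. Approximating the best single weight within any factor below $\rho(\kappa)$ is NP-hard (Theorem~\ref{thm:hard1}). Thus the second weight also turns an intractable tuning problem into a convex one.
\item \citet{salmani} remarked that a general counterpart of the inverse-variance rule for loss weights is out of reach. We prove a precise form of this. When the noise depends on the input, it is NP-hard to beat the factor $(\kappa+1)^2/(4\kappa)$ that uniform loss weights already guarantee (Theorem~\ref{thm:hard2}).
\end{itemize}

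\begin{table}[t]
\centering
\caption{Sharp worst-case factors for noise variances in $[1,\kappa]$. The price compares the best risk in a row with the best risk from two weights. The threshold is the infimum of the factors within which the optimum of the row can be approximated in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$. The first row is classical.}
\label{tab:summary}
\medskip
\small
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Noise inside a domain} & \textbf{Weights tuned} & \textbf{Price} & \textbf{Threshold}\\
\hline
constant & sampling and loss & $1$ & $1$\\
\hline
constant & sampling only & $\rho(\kappa)$ & $\rho(\kappa)$\\
\hline
input-dependent & sampling and loss & $1$ & $(\kappa+1)^2/(4\kappa)$\\
\hline
\end{tabular}
\end{table}

\paragraph{Related Work.}
For a given design, inverse-variance loss weights are optimal \citep{aitken}, and dropping them costs at most the Kantorovich constant
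\[
\bar\rho(\kappa)=\frac{(\kappa+1)^2}{4\kappa};
\]
see \citet{bloomfield}, \citet{knott}, and \citet{marshall}. \citet{bryan} characterize the loss weights that improve on ordinary least squares for every design. These results compare two estimators on the same design. In our problem each estimator gets its own best design. The Kantorovich constant is then still an upper bound, but it is too large by a factor of order $\ln\kappa$.

Choosing the design for generalized least squares is a standard convex problem \citep{pukelsheim}, and \citet{wiens} construct designs for average prediction variance under heteroskedasticity. Hardness results for A-optimal design, such as that of \citet{nikolov}, concern the selection of an integer number of experiments. Our mixtures are continuous, so the hardness has a different source.

In language model training, \citet{tli} show that upsampling and upweighting can define the same objective while giving different gradient variances. \citet{jli} report large gains from loss weights at a fixed mixture. They also prove that, for finite-horizon SGD on two noiseless domains with orthogonal supports, changing the mixture cannot Pareto-dominate tuned loss weights. That result does not quantify the gap. \citet{wu} study minimax and ridge risks for regression on data mixtures. \citet{thudi} show that data mixing becomes convex at the population level for rich model classes without covariate shift. In our setting every full-rank mixture has the same population minimizer, and the difficulty comes entirely from estimation error.

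Our first reduction follows the approach of \citet{feige} to covering problems, with a biased hypercube as the gadget, as in \citet{dinur}. The additional ingredients are the distribution of the bias, which comes from our identity, and a random choice of scale that handles unbounded weights.

\section{Problem Setup}

We describe the data model, the two weights, and the optimization problems they define. Products and quotients of vectors are taken entrywise, and $\Delta_K$ is the probability simplex.

\paragraph{Domains and Population Risk}
There are $K\ge2$ domains. A sample from domain $i$ is a pair $(\mathbf x,y)\in\mathbb R^d\times\mathbb R$ with
\[
y=\tgt^\top\mathbf x+\epsilon,\qquad \E[\epsilon\mid\mathbf x]=0,\qquad
\Sigma_i=\E[\mathbf x\mathbf x^\top],\qquad V_i=\E[\epsilon^2\mathbf x\mathbf x^\top].
\]
Write $H(a)=\sum_i a_i\Sigma_i$ and assume $H(\one)\succ0$. Except in Section~\ref{sec:beyond}, the noise level is constant inside each domain: $\E[\epsilon^2\mid\mathbf x]=s_i$, so that $V_i=s_i\Sigma_i$. We scale the labels so that $\min_i s_i=1$, and we set $\kappa=\max_i s_i>1$.

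The test distribution mixes the domains in given proportions $\pi\in\Delta_K$. Under the squared loss, the excess risk of $\theta$ is $(\theta-\tgt)^\top A(\theta-\tgt)$, where $A=H(\pi)$. We assume $A\ne0$.

\paragraph{Training with Two Weights}
The learner draws $T$ fresh samples. Each comes from domain $i$ with probability $p_i$, and its loss is then multiplied by $w_i\ge0$. (Our $p_iw_i$ corresponds to the coefficient $\pi_iw_i$ of \citet{salmani}.) Let $\hat\theta$ be the weighted least squares estimator, or the average of the SGD iterates with step sizes proportional to $t^{-\alpha}$, $1/2<\alpha<1$. If $H(pw)\succ0$ and $\mathbf x$ and $\epsilon\mathbf x$ have finite fourth moments, then $\sqrt T(\hat\theta-\tgt)$ is asymptotically normal with mean zero and covariance
\begin{equation}\label{eq:sandwich}
C(p,w)=H(pw)^{-1}\Bigl(\sum_i p_iw_i^2V_i\Bigr)H(pw)^{-1}
\end{equation}
\citep{polyak}. We define the risk as $R(p,w)=\tr(AC(p,w))$, and as $\infty$ when $H(pw)$ is singular. The excess risk scales as $R(p,w)/T$, so a ratio of risks is also a ratio of required sample sizes.

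\paragraph{Finding the Optimal Weights}
The risks attainable with one weight and with two weights are
\[
R_1(q)=R(q,\one),\qquad R_2(p)=\inf_w R(p,w),\qquad R_j^\star=\inf_{\Delta_K}R_j\quad(j=1,2).
\]
Clearly $R_2^\star\le R_1^\star$. The following classical facts show that $R_2^\star$ is easy to compute and that no other procedure can improve on it.

\begin{proposition}\label{prop:classical}
Whenever $H(p)\succ0$, the loss weights $w=1/s$ are optimal, and $R_2(p)=\tr(AH(p/s)^{-1})$ is convex in $p$. If the noise is Gaussian, every estimator based on $T$ samples has worst-case expected excess risk at least $R_2^\star/T$, even if the domains are chosen adaptively.
\end{proposition}

Proofs not given in the text are in Appendix~\ref{app:proofs}.

\section{Weights for Sample Efficiency}

In this section we compare $R_1^\star$ with $R_2^\star$. We first find the exact worst-case ratio, then turn the argument into an algorithm, and finally extend it to regularized training.

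\subsection{Understanding the Least Squares Case}

Fix sampling weights $p$ with $H(p)\succ0$. The obvious way to absorb the loss weights is to sample in proportion to $p/s$. This preserves the training objective, but it takes too few samples from the noisy domains. For example, let $\Sigma_i=e_ie_i^\top$ in $\mathbb R^2$, $s=(1,\kappa)$, and $\pi\propto(\kappa,1)$. The optimal $p$ is $(1/2,1/2)$, and sampling in proportion to $p/s$ has risk $\bar\rho(\kappa)R_2^\star$.

We instead tilt this mixture back toward the noisy domains. For $\tau\ge0$, define
\begin{equation}\label{eq:tilt}
q_i(\tau)=\frac{p_i\,e^{\tau s_i}}{s_i\,Z_p(\tau)},\qquad
Z_p(\tau)=\sum_i\frac{p_i\,e^{\tau s_i}}{s_i},\qquad
I(p)=\int_0^\infty\frac{d\tau}{Z_p(\tau)}.
\end{equation}

\begin{lemma}[Tilting identity]\label{lem:identity}
For all input covariances,
\[
\int_0^\infty C\bigl(q(\tau),\one\bigr)\,\frac{d\tau}{Z_p(\tau)}=C(p,1/s).
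\]
\end{lemma}

\begin{proof}
Let $H_\tau=\sum_i(p_i/s_i)e^{\tau s_i}\Sigma_i=Z_p(\tau)H(q(\tau))$. Its derivative is $Z_p(\tau)\sum_iq_i(\tau)V_i$. Therefore
\[
-\frac{d}{d\tau}H_\tau^{-1}=H_\tau^{-1}\,\frac{dH_\tau}{d\tau}\,H_\tau^{-1}=\frac{C(q(\tau),\one)}{Z_p(\tau)}.
\]
Since $H_\tau\succeq e^\tau H_0$, we have $H_\tau^{-1}\to0$. The integral thus equals $H_0^{-1}=C(p,1/s)$.
\end{proof}

In words, draw $\tau$ with density proportional to $1/Z_p$ and train on $q(\tau)$ with no loss weights. The expected covariance is exactly the two-weight covariance divided by $I(p)$. This scalar does not depend on the matrices $\Sigma_i$, and its smallest value depends only on $\kappa$. Indeed, define
\begin{equation}\label{eq:rho}
I_\kappa(t)=\int_0^\infty\frac{d\tau}{(1-t)e^\tau+te^{\kappa\tau}/\kappa},\qquad
\rho(\kappa)=\max_{0\le t\le1}\frac1{I_\kappa(t)}.
\end{equation}
Lemma~\ref{lem:rho} shows that $\min_pI(p)=1/\rho(\kappa)$ and that
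\begin{equation}\label{eq:rhobounds}
\frac{\kappa}{(1+\sqrt{\ln\kappa})^2}\le\rho(\kappa)\le1+\frac{\kappa-1}{\ln\kappa}.
\end{equation}

\begin{theorem}[The price of a single weight]\label{thm:price}
\leavevmode
\begin{enumerate}
\item[(a)] Every instance satisfies $R_1^\star\le\rho(\kappa)R_2^\star$.
\item[(b)] Fix any $K\ge2$, any variances $s$ with minimum $1$ and maximum $\kappa$, any $\pi\in\Delta_K$, and any $\varepsilon>0$. There are positive definite diagonal matrices $\Sigma_1,\dots,\Sigma_K$ such that
\[
R_1^\star\ge(\rho(\kappa)-\varepsilon)R_2^\star
\qquad\text{and}\qquad
R_1(q)\le(1+\varepsilon)R_1^\star\ \text{ for all }q\in\Delta_K.
\]
\end{enumerate}
\end{theorem}

The regression experiments of \citet{salmani} use $\kappa=20$, for which $\rho\approx3.9$ and $\bar\rho\approx5.5$. At this noise ratio a perfectly tuned single weight can need almost four times as much data as two weights.

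Averaging several single-weight models does not close the gap. Suppose they are trained on independent samples of sizes $T_j$ with mixtures $q^{(j)}$, and are averaged with fixed coefficients $\alpha_j$ that sum to one. To first order the excess risk is $\sum_j\alpha_j^2R_1(q^{(j)})/T_j$, which is at least $R_1^\star/\sum_jT_j$ by the Cauchy--Schwarz inequality.

\subsubsection{Tilted Sampling}

Lemma~\ref{lem:identity} suggests a way to choose a mixture when loss weights cannot be used. We solve the convex two-weight problem and then search along the curve \eqref{eq:tilt}. Algorithm~\ref{alg:tilt} compares $O(\kappa^2\varepsilon^{-1}\ln(\kappa/\varepsilon))$ mixtures, whatever the number of domains.

\begin{algorithm}[ht]
\caption{Tilted Sampling}
\label{alg:tilt}
\begin{algorithmic}[1]
\REQUIRE Covariances $\Sigma_i$, variances $s_i$, test mixture $\pi$, accuracy $\varepsilon\in(0,1/4]$
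\STATE Find $p$ minimizing $R_2$ within a factor $1+\varepsilon$ over $\{p\in\Delta_K:\min_ip_i\ge\varepsilon/K\}$
\STATE $\mathcal T\gets\{\tau\in(\varepsilon/\kappa^2)\mathbb Z_{\ge0}:Z_p(\tau)\le\kappa/\varepsilon\}$
\RETURN the mixture $q(\tau)$, $\tau\in\mathcal T$, with the smallest value of $R_1$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Informal]\label{thm:alg}
Algorithm~\ref{alg:tilt} runs in polynomial time and returns a mixture with risk at most $(1+O(\varepsilon))\rho(\kappa)R_2^\star$. For Gaussian inputs, the guarantee holds for ordinary least squares once $T$ is of order $K(d+\ln K)\kappa^4/\varepsilon^4$, regardless of the condition numbers of the $\Sigma_i$.
\end{theorem}

\subsection{Ridge Regression}

The constant $\rho(\kappa)$ also governs regularized training, where bias matters and the risk need not decay like $1/T$. Consider a fixed design in which domain $i$ has Gram matrix $n_i\Sigma_i$. As in approximate design theory, the sample sizes $n_i$ may be real. Let $\tgt$ be independent of the noise, with mean zero and identity covariance. Minimizing the weighted sum of squared errors plus $\lambda\|\theta\|^2$ gives expected excess risk exactly
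\begin{equation}\label{eq:ridge}
\tr\Bigl(A\,\bigl(\lambda\mathbb I+H(nw)\bigr)^{-1}\bigl(\lambda^2\mathbb I+H(nw^2s)\bigr)\bigl(\lambda\mathbb I+H(nw)\bigr)^{-1}\Bigr).
\end{equation}

\begin{theorem}\label{thm:ridge}
Let $n=Tp$, where $T>0$ and $p\in\Delta_K$ has positive entries. There are $\tau\ge0$, $\lambda\in[1,\kappa]$, and $M\le\rho(\kappa)T$ such that unweighted ridge regression with sample sizes $Mq(\tau)$ and penalty $\lambda$ attains the smallest risk that any loss weights and penalty attain with sample sizes $n$. No smaller constant works for all instances, even if arbitrary mixtures and penalties are allowed.
\end{theorem}

\section{Weights in Polynomial Time}

Since $R_2^\star\le R_1^\star$, Algorithm~\ref{alg:tilt} approximates the best single weight within a factor close to $\rho(\kappa)$. We now show that no efficient search has a better guarantee. Throughout this section $\kappa>1$ is a fixed rational number, and the algorithm receives the matrices $\Sigma_i$ and $V_i$ exactly. It can therefore evaluate the risk of any weights it likes, which amounts to having noiseless proxy runs.

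\subsection{Choosing a Single Weight}

\begin{theorem}[Informal]\label{thm:hard1}
For every $\varepsilon>0$, it is NP-hard to approximate $R_1^\star$ within a factor $\rho(\kappa)-\varepsilon$. This holds even with diagonal covariances, two noise levels, and the uniform test mixture.
\end{theorem}

With diagonal covariances, loss weights matter only on coordinates that are informed by domains of different noise levels. A good single weight should therefore select clean and noisy domains that cover the coordinates without overlapping. Our reduction encodes a Label Cover instance so that a satisfying labeling gives such a selection. When no good labeling exists, every mixture blends the two noise levels on almost all coordinates. We arrange for the blend to reproduce the extremal instance of Theorem~\ref{thm:price}, on which changing the mixture does not help.

\subsection{Beyond Constant Noise}\label{sec:beyond}

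Under the usual regularity conditions, formula \eqref{eq:sandwich} holds for any smooth loss whose domain risks share a minimizer. The matrix $\Sigma_i$ becomes the Hessian of the domain risk at that point, and $V_i$ becomes the gradient covariance. Lemma~\ref{lem:identity}, Theorem~\ref{thm:price}(a), and the approximation guarantee of Algorithm~\ref{alg:tilt} use only the relation $V_i=s_i\Sigma_i$. They therefore also cover nonlinear least squares with domain-specific noise and generalized linear models with domain-specific dispersion.

We now assume only that
\begin{equation}\label{eq:general}
\Sigma_i\preceq V_i\preceq\kappa\Sigma_i\qquad\text{for all }i.
\end{equation}
In linear regression this allows the noise variance to be any function of the input with values in $[1,\kappa]$. Uniform loss weights are still within $\bar\rho(\kappa)$ of the best ones, by the Kantorovich inequality. Our last result says that this guarantee cannot be improved.

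\begin{theorem}[Informal]\label{thm:hard2}
Under \eqref{eq:general}, for every $\varepsilon>0$ it is NP-hard to find loss weights whose risk is within a factor $\bar\rho(\kappa)-\varepsilon$ of the optimum. This holds both when the sampling weights are given and when they are optimized too. In both cases the factor $\bar\rho(\kappa)+\varepsilon$ is attained in polynomial time with uniform loss weights.
\end{theorem}

Unless $\mathrm P=\mathrm{NP}$, there is thus no efficiently computable analogue of $w=1/s$ for general losses. The hard instances are linear regressions in which just one input has a different noise variance from all the others.

\section{Future Work}

Our model assumes that the domains share a minimizer and supply fresh samples. Conflicting domains and repeated data add other sources of error, and the price of a single weight may then be different. For random designs with $T$ comparable to $d$, the exact price is also open, since Theorem~\ref{thm:alg} needs more samples and Theorem~\ref{thm:ridge} treats fixed designs. Under \eqref{eq:general}, our results place the worst-case ratio $R_1^\star/R_2^\star$ between $\rho(\kappa)$ and $\bar\rho(\kappa)$ without determining it. Finally, the hardness results concern worst cases, and it would be useful to identify properties of real domains that exclude them.

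\section{Conclusion}

One constant describes both costs of using a single weight per domain. It is the largest factor by which the best mixture can fall behind the best pair of weights, and it is the best factor within which that mixture can be found efficiently. With a constant noise level in each domain, adding loss weights removes both costs. Without this structure, even the two-weight problem is hard to approximate beyond the Kantorovich constant.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:classical}}

We first record the Aitken and Kantorovich inequalities in our notation. Let $J(p)=\sum_ip_i\Sigma_iV_i^{+}\Sigma_i$, where $V_i^+$ is the pseudoinverse.

\begin{lemma}\label{lem:classical}
Assume \eqref{eq:general} and $H(pw)\succ0$. Then $C(p,w)\succeq J(p)^{-1}$ and $C(p,\one)\preceq\bar\rho(\kappa)J(p)^{-1}$.
\end{lemma}

\begin{proof}
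Write $\Sigma_i=X_i^\top X_i$ with $X_i$ of full row rank. By \eqref{eq:general}, $V_i=X_i^\top\Omega_iX_i$ with $\mathbb I\preceq\Omega_i\preceq\kappa\mathbb I$. Stack the blocks $\sqrt{p_i}X_i$ into $X$, and let $\Omega=\diag(\Omega_1,\dots,\Omega_K)$. Then $J(p)=X^\top\Omega^{-1}X$. The matrix $C(p,w)$ is the covariance of a linear unbiased estimator for design $X$ and noise covariance $\Omega$. Aitken's theorem states that every such covariance is at least $(X^\top\Omega^{-1}X)^{-1}$.

For the second claim, change coordinates so that $X^\top X=\mathbb I$. Since $\Omega+\kappa\Omega^{-1}\preceq(\kappa+1)\mathbb I$,
\[
C(p,\one)=X^\top\Omega X\preceq(\kappa+1)\mathbb I-\kappa J(p)\preceq\bar\rho(\kappa)J(p)^{-1}.
\]
The last step uses $z(\kappa+1-\kappa z)\le\bar\rho(\kappa)$ for real $z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:classical}]
When $V_i=s_i\Sigma_i$, we have $J(p)=H(p/s)$ and $C(p,1/s)=J(p)^{-1}$. The first claim follows from Lemma~\ref{lem:classical} and the operator convexity of the inverse.

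For the lower bound, give $\tgt$ the prior $\mathcal N(0,r^2\mathbb I)$. Under any adaptive choice of domains $i_1,\dots,i_T$, the posterior covariance is $(r^{-2}\mathbb I+\sum_t\mathbf x_t\mathbf x_t^\top/s_{i_t})^{-1}$. Let $Tp_i$ be the expected number of samples from domain $i$. By Jensen's inequality, the Bayes risk is at least $\tr(A(r^{-2}\mathbb I+TH(p/s))^{-1})$. Let $u$ be the uniform mixture and let $\eta>0$. For large $r$ we have $r^{-2}\mathbb I\preceq\eta H(u/s)$, so the Bayes risk is at least $R_2^\star/(T+\eta)$. Let $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}

\begin{lemma}\label{lem:rho}
The function $I_\kappa$ is continuous on $[0,1]$, $\min_{p\in\Delta_K}I(p)=1/\rho(\kappa)\ge1/\kappa$, and \eqref{eq:rhobounds} holds.
\end{lemma}

\begin{proof}
The integrand of $I_\kappa(t)$ is a weighted harmonic mean of $e^{-\tau}$ and $\kappa e^{-\kappa\tau}$. It is bounded by their sum, so dominated convergence gives continuity.

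Write $s_i=(1-t_i)+t_i\kappa$ and $t=\sum_ip_it_i$. The map $z\mapsto e^{\tau z}/z=\exp(\tau z-\ln z)$ is convex for $z>0$. Hence $Z_p(\tau)\le(1-t)e^\tau+te^{\kappa\tau}/\kappa$, which gives $I(p)\ge I_\kappa(t)$. Equality holds when $p$ is supported on a domain of variance $1$ and a domain of variance $\kappa$. This identifies the minimum. It is at least $1/\kappa$ because $Z_p(\tau)\le e^{\kappa\tau}$.

For $\tau\le\tau_0=\ln\kappa/(\kappa-1)$ we have $e^{\kappa\tau}/\kappa\le e^\tau$. Thus $I_\kappa(t)\ge1-e^{-\tau_0}\ge\tau_0/(1+\tau_0)$, which is the upper bound in \eqref{eq:rhobounds}. Splitting the integral at $(\ln\kappa)/\kappa$ gives
\[
I_\kappa(t)\le\frac{\ln\kappa}{\kappa(1-t)}+\frac1{\kappa t}.
\]
The choice $t=1/(1+\sqrt{\ln\kappa})$ gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
(a) Let $H(p)\succ0$. Multiplying Lemma~\ref{lem:identity} by $A$ and taking traces gives
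\begin{equation}\label{eq:trace}
R_2(p)=\int_0^\infty R_1(q(\tau))\,\frac{d\tau}{Z_p(\tau)}\ge R_1^\star I(p)\ge\frac{R_1^\star}{\rho(\kappa)}.
\end{equation}
Take the infimum over $p$.

(b) For $q\in\Delta_K$ let $S_q(\tau)=\sum_iq_ie^{\tau s_i}$. Fix $L>0$ and let $c_L=\int_0^Ld\tau/S_\pi(\tau)$. Let $\tau_j$ be the $(j/d)$-quantile of the density $1/(c_LS_\pi)$ on $[0,L]$, and set
\[
\Sigma_i=\diag\bigl(e^{\tau_1s_i},\dots,e^{\tau_ds_i}\bigr).
\]
Then
\[
R_1(q)=\sum_{j=1}^dS_\pi(\tau_j)\frac{S_q'(\tau_j)}{S_q(\tau_j)^2},\qquad
R_2(p)=\sum_{j=1}^d\frac{S_\pi(\tau_j)}{Z_p(\tau_j)}.
\]
The summands are jointly continuous on the compact set $\Delta_K\times[0,L]$. As $d\to\infty$ we therefore have, uniformly in $q$ and $p$,
\[
\frac{c_L}dR_1(q)\to\int_0^L\frac{S_q'}{S_q^2}\,d\tau=1-\frac1{S_q(L)}\in[1-e^{-L},1],\qquad
\frac{c_L}dR_2(p)\to\int_0^L\frac{d\tau}{Z_p}\le I(p).
\]
Choose $p$ with $I(p)=1/\rho(\kappa)$. Taking $L$ large and then $d$ large proves both claims.
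\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

One stability bound handles both the grid and the sampling error. For positive semidefinite $G_1,\dots,G_K$ with $H=\sum_iG_i\succ0$, let $V=\sum_is_iG_i$ and $\Phi(G)=\tr(AH^{-1}VH^{-1})$.

\begin{lemma}\label{lem:stable}
If $(1-\delta)G_i\preceq G_i'\preceq(1+\delta)G_i$ for all $i$, with $\delta\le1/2$, then $\Phi(G')\le e^{6\kappa\delta}\Phi(G)$.
\end{lemma}

\begin{proof}
Along $G_i(t)=(1-t)G_i+tG_i'$ we have $\pm\dot G_i\preceq2\delta G_i(t)$. Fix $t$ and change coordinates so that $H=\mathbb I$ at this $t$. Then $\mathbb I\preceq V\preceq\kappa\mathbb I$, $\|\dot H\|\le2\delta$, $\dot V\preceq2\delta V$, and $\tr A\le\tr(AV)=\Phi$. Hence
\[
\dot\Phi=\tr(A\dot V)-2\tr(A\dot HV)\le2\delta\Phi+4\kappa\delta\tr A\le6\kappa\delta\Phi.
\]
Integrate over $t\in[0,1]$.
\end{proof}

\begin{theorem}[Formal]
There is an absolute constant $c$ with the following properties. On rational input, Algorithm~\ref{alg:tilt} runs in time polynomial in the input size, $\kappa$, and $1/\varepsilon$. Its output satisfies $R_1(q)\le(1+c\varepsilon)\rho(\kappa)R_2^\star$.

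Suppose further that the inputs are centered Gaussian, $\gamma\in(0,1)$, and
\[
T\ge c\,K\kappa^4\varepsilon^{-4}\bigl(d+\ln(K/\gamma)\bigr).
\]
Draw $n_i$ samples from domain $i$, where $|n_i-Tq_i|\le1$. With probability at least $1-\gamma$ over the inputs, ordinary least squares on the pooled sample has conditional expected excess risk at most $(1+c\varepsilon)\rho(\kappa)R_2^\star/T$.
\end{theorem}

\begin{proof}
Replacing any mixture $p'$ by $(1-\varepsilon)p'+(\varepsilon/K)\one$ multiplies $R_2$ by at most $1/(1-\varepsilon)$. So Line~1 gives $R_2(p)\le\frac{1+\varepsilon}{1-\varepsilon}R_2^\star$. On its feasible set, $R_2$ is convex and exactly computable, and the logarithms of its values and of its Lipschitz constant are polynomially bounded. The ellipsoid method therefore implements Line~1 in polynomial time \citep{gls}.

We have $Z_p(0)\in[1/\kappa,1]$ and $Z_p'\ge Z_p$. The point $L$ with $Z_p(L)=\kappa/\varepsilon$ thus satisfies $L\le\ln(\kappa^2/\varepsilon)$, which bounds the size of the grid. Moreover,
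\[
\int_L^\infty\frac{d\tau}{Z_p(\tau)}\le\frac\varepsilon\kappa\le\varepsilon I(p).
\]
By the equality in \eqref{eq:trace}, some $\tau\in[0,L]$ has $R_1(q(\tau))\le\rho(\kappa)R_2(p)/(1-\varepsilon)$. Rounding $\tau$ down to the grid changes each $q_i$ by a factor between $e^{-\varepsilon/\kappa}$ and $e^{\varepsilon/\kappa}$. By Lemma~\ref{lem:stable} with $\delta=2\varepsilon/\kappa$, this multiplies the risk by at most $e^{12\varepsilon}$. The same lemma shows that it suffices to evaluate the exponentials to relative accuracy $O(\varepsilon/\kappa)$. This proves the first claim.

Every candidate has $q_i\ge p_i/(\kappa Z_p(\tau))\ge\varepsilon^2/(K\kappa^2)$. The empirical covariance of $n$ samples from $\mathcal N(0,\Sigma)$ lies between $(1-\delta)\Sigma$ and $(1+\delta)\Sigma$ with probability at least $1-\gamma/K$, provided $\delta\le1$ and $n\ge c'\delta^{-2}(d+\ln(K/\gamma))$ \citep[Theorem~4.6.1]{vershynin}. By a union bound, with probability at least $1-\gamma$ the Gram matrix $G_i'$ of every domain lies between $(1-\varepsilon/\kappa)G_i$ and $(1+\varepsilon/\kappa)G_i$, where $G_i=Tq_i\Sigma_i$. The conditional expected excess risk is $\Phi(G')$, while $\Phi(G)=R_1(q)/T$. Lemma~\ref{lem:stable} completes the proof.
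\end{proof}

\subsection{Proof of Theorem~\ref{thm:ridge}}

\begin{proof}
For $a\in(0,\infty)^K$ let
\[
G=(\mathbb I+H(a))^{-1},\qquad F(a)=\tr(AG),\qquad g_i=\tr(AG\Sigma_iG)=-\partial_iF(a)\ge0.
\]
In \eqref{eq:ridge}, the penalty acts as one more domain, with Gram matrix $\mathbb I$, variance $1$, and loss weight $\lambda$. By Aitken's theorem the smallest risk with sample sizes $n$ is $F(n/s)$, attained at $w=1/s$ and $\lambda=1$.

Unweighted ridge regression with sample sizes $\lambda a$ and penalty $\lambda$ has risk $\tr(AG^2)+\lambda^{-1}\sum_ia_is_ig_i$. Also $F(a)=\tr(AG^2)+\sum_ia_ig_i$. These two quantities agree for
\[
\lambda=\lambda(a):=\frac{\sum_ia_is_ig_i}{\sum_ia_ig_i}\in[1,\kappa].
\]
The denominator equals $\tr(AGH(a)G)>0$, so $\lambda(a)$ is smooth.

Define a curve by
\[
a_i(\tau)=\frac{n_i}{s_i}\,e^{\tau s_i-\Lambda(\tau)},\qquad \Lambda'(\tau)=\lambda(a(\tau)),\qquad\Lambda(0)=0.
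\]
The right side of this differential equation is smooth and lies in $[1,\kappa]$. So the solution exists for all $\tau\ge0$, and $\Lambda(\tau)\to\infty$. Along the curve,
\[
\frac{d}{d\tau}F(a(\tau))=-\sum_ig_ia_i\bigl(s_i-\lambda(a)\bigr)=0.
\]
Thus, for every $\tau$, the sample sizes $\Lambda'(\tau)a(\tau)$ and the penalty $\Lambda'(\tau)$ give risk $F(n/s)$. These sample sizes equal $M(\tau)q(\tau)$ with $M(\tau)=T\Lambda'(\tau)e^{-\Lambda(\tau)}Z_p(\tau)$. Since
\[
\int_0^\infty M(\tau)\,\frac{d\tau}{Z_p(\tau)}=T\int_0^\infty\Lambda'e^{-\Lambda}\,d\tau=T,
\]
some $\tau$ has $M(\tau)\le T/I(p)\le\rho(\kappa)T$.

For sharpness, let $0<\rho'<\rho(\kappa)$. Theorem~\ref{thm:price}(b) and continuity give positive definite $\Sigma_i$ and a positive $p$ with $R_1^\star>\rho'R_2(p)$. Suppose that, for arbitrarily large $T$, some sample sizes $Mq$ with $M\le\rho'T$ and some penalty $\lambda=Mu$ have risk at most $F(Tp/s)\le R_2(p)/T$. This risk is
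\[
u^2\tr\bigl(A(u\mathbb I+H(q))^{-2}\bigr)+\frac1M\tr\bigl(A(u\mathbb I+H(q))^{-1}H(qs)(u\mathbb I+H(q))^{-1}\bigr).
\]
The matrices $H(q)$ form a compact set of positive definite matrices. The first term tends to zero, which forces $u\to0$. The second term is then $(1+o(1))R_1(q)/M\ge(1+o(1))R_1^\star/(\rho'T)$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard1}}

We first build a scalar gadget. We then show that weights on a Label Cover instance of small value must be spread over many labels, and we combine the two facts.

Fix $\varepsilon>0$ and a rational $t\in(0,1)$ with $\rho_t:=1/I_\kappa(t)\ge\rho(\kappa)-\varepsilon$. Put $\lambda_0=1/(1-t)$ and $\lambda_1=\kappa/t$. On $[0,\infty)^2$ define
\[
\psi(y_0,y_1)=\frac{\lambda_0y_0+\kappa\lambda_1y_1}{(\lambda_0y_0+\lambda_1y_1)^2},\qquad\psi(0,0)=\infty.
\]
This is the variance of unweighted least squares on a coordinate that receives second moment $\lambda_0y_0$ from clean domains and $\lambda_1y_1$ from noisy domains. Note that
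\begin{equation}\label{eq:pure}
\psi(1-t,0)=\psi(0,t)=1.
\end{equation}

\begin{lemma}\label{lem:gadget}
There are a bounded Lipschitz function $\varphi$ with $0\le\varphi\le\psi$, and a finitely supported distribution $\nu$ on $(0,1)$ with rational atoms and masses, such that for all $\alpha,\beta\ge0$,
\[
\E_{\mu\sim\nu}\,\varphi\bigl((1-\mu)\alpha,\mu\beta\bigr)\ge\rho_t(2-\alpha-\beta)-\varepsilon.
\]
\end{lemma}

\begin{proof}
Let $Z(\tau)=(1-t)e^\tau+te^{\kappa\tau}/\kappa$. Draw $\tau\ge0$ with density $\rho_t/Z$ and set $\mu=te^{\kappa\tau}/(\kappa Z(\tau))$. Then $\lambda_0(1-\mu)=e^\tau/Z$ and $\lambda_1\mu=e^{\kappa\tau}/Z$, so
\[
\E\,\psi\bigl((1-\mu)\alpha,\mu\beta\bigr)=\rho_t\int_0^\infty\frac{\alpha e^\tau+\kappa\beta e^{\kappa\tau}}{(\alpha e^\tau+\beta e^{\kappa\tau})^2}\,d\tau=\frac{\rho_t}{\alpha+\beta}\ge\rho_t(2-\alpha-\beta).
\]
At $\alpha=\beta=0$ the expectation is infinite, and the inequality still holds.

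Let $\varphi_N=\min(\psi,N)$ and $y=\lambda_0y_0+\lambda_1y_1$. Since $\psi\ge1/y$, the function $\varphi_N$ is constant where $y\le1/N$. The gradient of $\psi$ is bounded where $y\ge1/(2N)$. So $\varphi_N$ is Lipschitz.

On the triangle $\alpha+\beta\le2$, the continuous functions
\[
\min\bigl\{\E\,\varphi_N((1-\mu)\alpha,\mu\beta),\ \rho_t(2-\alpha-\beta)\bigr\}
\]
increase to $\rho_t(2-\alpha-\beta)$ by monotone convergence. By Dini's theorem the convergence is uniform. Choose $\varphi=\varphi_N$ with error at most $\varepsilon/2$. Next approximate the law of $\mu$ in Wasserstein distance by a distribution $\nu$ of the required form. Since $\varphi$ is Lipschitz, a close enough approximation adds error at most $\varepsilon/2$ on the whole triangle. Outside the triangle the claimed lower bound is negative.
\end{proof}

A \emph{Label Cover} instance consists of a bipartite graph on $\cU\cup\cV$ in which vertices on the same side have the same degree, and a map $P_{uv}:[L]\to[M]$ for each edge. A labeling assigns a label in $[L]$ to each $u\in\cU$ and a label in $[M]$ to each $v\in\cV$. It satisfies the edge $uv$ if $P_{uv}$ maps the label of $u$ to the label of $v$. The value of the instance is the largest fraction of edges that can be satisfied. We use the following standard consequence of the PCP and parallel repetition theorems.

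\begin{theorem}[\citealp{arora,raz,feige}]\label{thm:lc}
For every $\delta>0$ there are $L$ and $M$ such that it is NP-hard to distinguish Label Cover instances of value $1$ from instances of value at most $\delta$.
\end{theorem}

For an integer $B\ge2$, a \emph{random star} is drawn as follows. Choose $D$ uniformly from $\{B^2,B^4,\dots,B^{2B}\}$, choose $v\in\cV$ uniformly, and choose independent uniform neighbors $u_1,\dots,u_D$ of $v$. By regularity, each $u_k$ is uniform on $\cU$ given $D$. The random size prevents a weighting from succeeding by concentrating on about one vertex per star.

\begin{lemma}\label{lem:spread}
Suppose the instance has value at most $B^{-4B}$. For $u\in\cU$ let $f_u\in[0,\infty)^L$, and suppose that the masses $m_u=\|f_u\|_1$ have average $1$. Define $g_{uv}\in\mathbb R^M$ by $g_{uv}(j)=\sum_{\ell:P_{uv}(\ell)=j}f_u(\ell)$. For a random star, let $Q=\frac1D\sum_{k=1}^Dg_{u_kv}$. Then
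\[
\E\min(1,\|Q\|_2)\le4/\sqrt B.
\]
\end{lemma}

\begin{proof}
Given $D$, call $u$ light if $m_u\le D/B$, heavy if $m_u>DB$, and medium otherwise. Let $Q_{\mathrm{light}}$ and $Q_{\mathrm{med}}$ be the contributions of the light and medium vertices to $Q$.

By Markov's inequality and a union bound, the star contains a heavy vertex with probability at most $1/B$.

The intervals $(D/B,DB]$ are disjoint for the $B$ values of $D$. Each vertex is thus medium for at most one of them, and $\E\|Q_{\mathrm{med}}\|_2\le\E\|Q_{\mathrm{med}}\|_1\le1/B$.

For the light part, fix $D$ and let $h_k=g_{u_kv}\one\{u_k\text{ is light}\}$. We have $\E\|h_1\|_2^2\le(D/B)\E m_{u_1}=D/B$. To bound the cross terms, draw two independent labels $\ell_u,\ell_u'$ for every $u$ from the distribution $f_u/m_u$, using any distribution if $m_u=0$. Give $u$ the label $\ell_u$. Give $v$ the label $P_{u'v}(\ell'_{u'})$ for a uniform neighbor $u'$. The expected fraction of satisfied edges is $\Pr[P_{u_1v}(\ell_{u_1})=P_{u_2v}(\ell'_{u_2})]$, which is at least $(B/D)^2\E\langle h_1,h_2\rangle$. It is also at most $B^{-4B}\le D^{-2}$. Hence $\E\langle h_1,h_2\rangle\le B^{-2}$, and
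\[
\E\|Q_{\mathrm{light}}\|_2^2\le\frac1D\,\E\|h_1\|_2^2+\E\langle h_1,h_2\rangle\le\frac2B.
\]
The three parts add up to at most $2/B+\sqrt{2/B}\le4/\sqrt B$.
\end{proof}

\begin{theorem}[Formal]
Fix a rational $\kappa>1$ and $\varepsilon>0$ with $\rho(\kappa)-3\varepsilon>1$. Given rational diagonal matrices $\Sigma_i\succeq0$, variances $s_i\in\{1,\kappa\}$, the uniform test mixture, and a number $r>0$, it is NP-hard to distinguish $R_1^\star\le r$ from $R_1^\star\ge(\rho(\kappa)-3\varepsilon)r$.
\end{theorem}

\begin{proof}
Take $\varphi$ and $\nu$ from Lemma~\ref{lem:gadget}, and a constant $C_0$ with $|\varphi(y)-\varphi(y')|\le C_0\min(1,\|y-y'\|_2)$. Choose $B$ with $4C_0/\sqrt B\le\varepsilon$. Apply Theorem~\ref{thm:lc} with $\delta=B^{-4B}$. The constants $B$, $L$, and $M$ depend only on $\kappa$ and $\varepsilon$.

\emph{Construction.} There is one domain $(u,\ell,b)$ for each $u\in\cU$, $\ell\in[L]$, and $b\in\{0,1\}$. Its noise variance is $\kappa^b$. A \emph{type} $\omega$ is an outcome of the following experiment. Draw a random star, draw $\mu\sim\nu$ independently, and draw $z\in\{0,1\}^M$ with independent $\mathrm{Bernoulli}(\mu)$ entries. On a coordinate of type $\omega$, the diagonal entry of $\Sigma_{(u,\ell,b)}$ is
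\[
\lambda_b\,\frac{|\cU|}{D}\sum_{k=1}^D\one\bigl\{u_k=u,\ z(P_{u_kv}(\ell))=b\bigr\}.
\]
The corresponding entry of $A$ is the average over all domains,
\[
A_\omega=\frac1{2LD}\sum_{k=1}^D\sum_{\ell=1}^L\lambda_{z(P_{u_kv}(\ell))}.
\]
It belongs to a fixed finite set of positive rationals. We include $r\Pr(\omega)/A_\omega$ coordinates of type $\omega$. If $\Gamma$ is the degree of the vertices in $\cV$, all these multiplicities are integers when $r$ is a suitable constant multiple of $|\cV|\Gamma^{B^{2B}}$. The instance therefore has polynomial size.

For a mixture $q$, put $f_u^b(\ell)=|\cU|q_{(u,\ell,b)}$ and
\[
Y_b=\frac1D\sum_{k=1}^D\sum_{\ell=1}^Lf^b_{u_k}(\ell)\,\one\bigl\{z(P_{u_kv}(\ell))=b\bigr\}.
\]
The domains of variance $\kappa^b$ contribute $\lambda_bY_b$ to the diagonal entry of $H(q)$ on a coordinate of type $\omega$. Summing over coordinates gives
\[
R_1(q)=r\,\E\,\psi(Y_0,Y_1).
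\]

\emph{Completeness.} Suppose the labels $\ell_u$ and $j_v$ satisfy every edge. Give the domain $(u,\ell_u,0)$ weight $(1-t)/|\cU|$, give $(u,\ell_u,1)$ weight $t/|\cU|$, and give all other domains weight zero. Then $(Y_0,Y_1)$ equals $(1-t,0)$ if $z(j_v)=0$ and $(0,t)$ if $z(j_v)=1$. By \eqref{eq:pure}, $R_1(q)=r$.

\emph{Soundness.} Suppose the value is at most $\delta$, and let $q$ be any mixture. The vectors $f_u=f_u^0+f_u^1$ have average mass $1$. Let $Q$ be as in Lemma~\ref{lem:spread}, and put
\[
\alpha=\frac1D\sum_k\|f^0_{u_k}\|_1,\qquad\beta=\frac1D\sum_k\|f^1_{u_k}\|_1.
\]
These depend only on the star, and $\E(\alpha+\beta)=1$. Given the star and $\mu$, the vector $Y=(Y_0,Y_1)$ has mean $\bar Y=((1-\mu)\alpha,\mu\beta)$. Each $Y_b$ is a linear combination of the independent indicators $\one\{z(j)=b\}$, with coefficients in $[0,Q(j)]$. Its conditional variance is at most $\|Q\|_2^2/4$, so $\E_z\|Y-\bar Y\|_2\le\|Q\|_2$. By Lemmas~\ref{lem:gadget} and~\ref{lem:spread},
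\[
\frac{R_1(q)}r\ge\E\,\varphi(Y)\ge\E\,\varphi(\bar Y)-C_0\,\E\min(1,\|Q\|_2)\ge\rho_t\bigl(2-\E(\alpha+\beta)\bigr)-2\varepsilon\ge\rho(\kappa)-3\varepsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard2}}

\begin{theorem}[Formal]
Fix a rational $\kappa>1$ and $\varepsilon\in(0,\bar\rho(\kappa)-1)$, and consider rational instances satisfying \eqref{eq:general}.
\begin{enumerate}
\item[(a)] Every $p$ satisfies $R_1(p)\le\bar\rho(\kappa)R_2(p)$. A mixture $p$ with $R_1(p)\le(\bar\rho(\kappa)+\varepsilon)R_2^\star$ can be found in polynomial time.
\item[(b)] Given an instance, a mixture $p$, and a number $r>0$, it is NP-hard to distinguish $R_2(p)\le r$ from $R_2^\star\ge(\bar\rho(\kappa)-\varepsilon)r$.
\end{enumerate}
\end{theorem}

Since $R_2^\star\le R_2(p)$, part (b) gives hardness of approximation for both quantities.

\begin{proof}
(a) By Lemma~\ref{lem:classical}, $\tr(AJ(p)^{-1})\le R_2(p)\le R_1(p)\le\bar\rho(\kappa)\tr(AJ(p)^{-1})$. The function $\tr(AJ(p)^{-1})$ is convex and can be minimized as in Line~1 of Algorithm~\ref{alg:tilt}.

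(b) We reduce from 3SAT with variables $x_1,\dots,x_n$ and $m$ clauses. Let $B=17\kappa$, let $\eta\le1/B$ be a small positive rational constant, and let $\Lambda=Bm(2n+1)/\eta^2$.

\emph{Construction.} The parameter is $\theta=(\xi,\zeta,z_1,\dots,z_n,c_1,\dots,c_m)$. There is a reference domain $0$, a test domain $*$, and one domain for each literal. We specify their covariances as quadratic forms in $\theta$, writing $k\ni\ell$ when clause $k$ contains the literal $\ell$:
\begin{align*}
\Sigma_0&:\ (\xi+\zeta)^2+(\xi-\kappa\zeta)^2+\sum_kc_k^2, &
\Sigma_*&:\ \eta\Bigl(\xi^2+B\sum_kc_k^2\Bigr),\\
\Sigma_{x_j}&:\ \Lambda\Bigl(\eta^{-1}(\zeta-z_j)^2+\sum_{k\ni x_j}c_k^2\Bigr), &
\Sigma_{\neg x_j}&:\ \Lambda\Bigl(\eta^{-1}z_j^2+\sum_{k\ni\neg x_j}c_k^2\Bigr).
\end{align*}
Set $V_i=\Sigma_i$, except that in $V_0$ the term $(\xi-\kappa\zeta)^2$ is multiplied by $\kappa$. Each form is a sum of squares of linear forms. It is realized by drawing one of these linear forms uniformly, suitably rescaled, as the input. The noise variance is $\kappa$ on the one exceptional input and $1$ on all others. Let $\pi$ be concentrated on the test domain. With $C=C(p,w)$,
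\[
\frac{R(p,w)}\eta=C_{\xi\xi}+B\sum_kC_{c_kc_k}.
\]
The given mixture has $p_0=1-\eta$ and weight $\eta/(2n+1)$ on each other domain.

Write $a=pw$, suppose $a_0=1$ and $H(a)\succ0$, and put $g_\ell=\Lambda a_\ell$ for each literal. The coordinates $c_k$ decouple from all others. Minimizing the quadratic form of $H(a)$ over the $z_j$ leaves the following form in $(\xi,\zeta)$:
\[
(\xi+\zeta)^2+(\xi-\kappa\zeta)^2+G\zeta^2+\eta a_*\xi^2,\qquad
G=\frac1\eta\sum_j\frac{g_{x_j}g_{\neg x_j}}{g_{x_j}+g_{\neg x_j}}.
\]
When $a_*=0$, inverting this $2\times2$ form shows that the vector $H(a)^{-1}e_\xi$ satisfies
\[
\xi+\zeta=\frac{\kappa^2+\kappa+G}{(\kappa+1)^2+2G},\qquad
\xi-\kappa\zeta=\frac{\kappa+1+G}{(\kappa+1)^2+2G}.
\]
Let $v(G)=(\xi+\zeta)^2+\kappa(\xi-\kappa\zeta)^2$ be the value of the form $V_0$ at this vector. Then
\[
v(0)=\frac\kappa{\kappa+1},\qquad\lim_{G\to\infty}v(G)=\frac{\kappa+1}4=\bar\rho(\kappa)\,v(0).
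\]

\emph{Completeness.} Given a satisfying assignment, choose $w$ so that $a_i=1$ for the reference domain and the true literals, and $a_i=0$ otherwise. Then $H(a)\succ0$ and $G=0$. At the vector $H(a)^{-1}e_\xi$, we have $z_j=\zeta$ if $x_j$ is true and $z_j=0$ if it is false. The forms of all true literals vanish there, so $C_{\xi\xi}=v(0)/(1-\eta)$. A clause with $N\ge1$ true literals has
\[
C_{c_kc_k}\le\frac{2n+1}\eta\cdot\frac{1+N\Lambda}{(1+N\Lambda)^2}\le\frac\eta{Bm}.
\]
Thus $R_2(p)\le r$, where we define $r=\eta\bigl(v(0)/(1-\eta)+\eta\bigr)$.

\emph{Soundness.} Suppose the formula is unsatisfiable, and consider any sampling and loss weights with $H(a)\succ0$. Sampling weights are at most $1$, so
\begin{equation}\label{eq:lower}
C\succeq H(a)^{-1}\bigl(a_0^2V_0+a_*^2V_*\bigr)H(a)^{-1}.
\end{equation}
The right side is continuous in $a$ and invariant under scaling. To bound it uniformly from below, we may assume that all $a_i$ are positive and that $a_0=1$.

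First suppose that all literals of some clause $k$ have $g_\ell\le1$. Let $b=\eta Ba_*$. Since $\eta B\le1$, inequality \eqref{eq:lower} gives
\[
C_{c_kc_k}\ge\frac{1+b^2}{(4+b)^2}\ge\frac1{17}.
\]
Hence $R/\eta\ge\kappa\ge(\kappa+1)/4$.

Otherwise every clause contains a literal with $g_\ell>1$. Since the formula is unsatisfiable, both literals of some variable have $g_\ell>1$, and so $G\ge1/(2\eta)$. Let $h$ be the $(\xi,\xi)$ entry of $H(a)^{-1}$ computed with $a_*$ replaced by zero. By the Sherman--Morrison formula, restoring $a_*$ multiplies $H(a)^{-1}e_\xi$ by $\gamma=1/(1+\eta a_*h)$. Since $\eta a_*\gamma h=1-\gamma$, inequality \eqref{eq:lower} gives
\[
\frac R\eta\ge C_{\xi\xi}\ge\gamma^2v(G)+\frac{(1-\gamma)^2}\eta\ge\frac1{1/v(G)+\eta}.
\]
As $\eta\to0$, the right side tends to $(\kappa+1)/4$ uniformly over $G\ge1/(2\eta)$, while $r/\eta\to v(0)$. Both limits are independent of the formula. For a small enough constant $\eta$, both cases give $R\ge(\bar\rho(\kappa)-\varepsilon)r$.
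\end{proof}

\end{document}
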